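# Rethinking Correctness in SFT Data: Recovering an RL Model from Its Wrong Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised Fine-Tuning (SFT) on the rollouts of a model tuned by Reinforcement Learning (RL) can match that model even when most rollouts are wrong. The usual explanation is that wrong rollouts contain correct steps. We prove that another mechanism suffices: filtering by correctness biases SFT along the policy gradient, which RL has already driven to zero.

First, for any architecture and response length, we bound the accuracy lost through filtering by a multiple of the accuracy that the teacher gains from contrastive decoding with the student. Second, for autoregressive linear softmax policies, we show that if RL converges, then SFT on its **wrong rollouts alone converges to exactly the RL weights**. Third, we give a dimension-free finite-sample guarantee when SFT and RL have the same rollout budget. Finally, we construct a task on which all-wrong data yields nearly perfect accuracy, while one correct rollout per prompt from the same teacher yields nearly zero.

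## 1 Introduction

Hou et al. [1] show that SFT generalizes as well as RL when its data comes from the RL-tuned model and matches the RL rollout budget. Their matched dataset has 39,623 correct rollouts and 98,641 wrong ones, and SFT imitates all of them. The student scores 43.7 on general reasoning, against 43.8 for RL. Replacing about 10,000 wrong rollouts by correct ones gives 43.4. The same composition drawn from a stronger external model gives only 36.7.

However, it is unclear why a model trained mostly on failures does not learn to fail. Hou et al. point to partially correct reasoning steps, and their theory treats only correct demonstrations. Classical arguments cover unfiltered data and data enriched in correct rollouts [7]. We know of no recovery guarantee for data containing *more* errors than the teacher makes. We therefore ask:

1. *How much can wrong rollouts hurt SFT when their source has been tuned by RL?*
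2. *Can wrong rollouts alone reproduce the RL model, including its out-of-distribution (OOD) behavior?*

For the first question, we prove an inequality that holds for all architectures. Suppose a student fits the filtered data as well as the teacher does but is less accurate. Then an explicit combination of their next-token probabilities beats the teacher by a proportional amount (Theorem 3.1).

For the second question, we study linear softmax policies. The answer is yes whenever RL converges (Theorem 4.1), even if the wrong rollouts contain no correct step. If the RL weights diverge, retaining a fixed positive fraction of the correct rollouts restores recovery on the training prompts. With finitely many samples and matched budgets, the error is controlled by how much the RL reward is still rising (Theorem 4.3).

Correct data, in contrast, is not automatically safe. Keeping one correct rollout per prompt reweights the prompts, and this can destroy what RL learned (Proposition 4.4).

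## 2 Preliminaries

**Policies and rewards.** A training prompt $x$ is drawn from a distribution with finite support. A response $y$ has $H$ tokens from a finite vocabulary and receives a reward $r(x,y)\in\{0,1\}$. A policy $p$ assigns positive next-token probabilities $p(\cdot\mid u_h)$ at each context $u_h=(x,y_{<h})$. We write $\mathbb E_p$ for expectation over a prompt and its rollout, and set
$$J_x(p)=\mathbb E_p[r\mid x],\qquad J(p)=\mathbb E_p[r].$$
The KL divergence and total variation (TV) distance between policies refer to the laws of $(x,y)$.

**Filtered SFT.** A *filter* gives the correct and wrong rollouts of a teacher $p$ the weights $w_+(x),w_-(x)\ge0$. Thus a rollout has weight
$$w=w_-(x)+\kappa(x)\,r,\qquad \kappa=w_+-w_-,$$
normalized so that $\mathbb E_p[w]=1$. The SFT loss of a student $s$ is
$$L(s)=-\mathbb E_p[w\log s(y\mid x)].$$
This is ordinary cross-entropy on the retained rollouts. The student never sees a reward. We use two families of filters.

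- A *pooled* filter keeps each correct rollout with probability $\alpha_+$ and each wrong one with probability $\alpha_-$, so $\kappa$ is constant. It is *wrong-only* if $\alpha_+=0$. It is *two-sided with ratio $R$* if $R=\max\alpha_\pm/\min\alpha_\pm$ is finite. In that case $1/R\le w\le R$ and $|\kappa|\le R$.
- The *prompt-matched* filter makes up to $M$ attempts per prompt and keeps one correct rollout if it finds any. Hou et al. use $M=128$.

Let $w(u)=\mathbb E_p[w\mid u]$ be the weight of a context. The *skew* of a filter is
$$\Lambda=\frac{\max\{1,\max_x|\kappa(x)|\}}{\min_u w(u)}\ge1 .$$
A two-sided pooled filter has $\Lambda\le R$.

## 3 Results for Arbitrary Architectures

### 3.1 Wrong Rollouts Hurt Only If the Teacher Can Be Improved

Given a teacher $p$, a student $s$, and a scale $a(x)\in[-1,1]$, define the *guided policy*
$$p_a(v\mid u)\ \propto\ p(v\mid u)\Big(1+\frac{s(v\mid u)}{p(v\mid u)}\Big)^{a(x)} .$$
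For $a<0$, this is a smoothed form of contrastive decoding [11]. It needs one forward pass of each model per token and no verifier.

Define the *headroom* as $G=\sup_a J(p_a)-J(p)\ge0$, where $a(x)$ may depend on $x$ only through $\kappa(x)$. For a pooled filter, $a$ is a single number.

**Theorem 3.1 (Harm Is Bounded by Headroom).** *Let $p$ and $s$ be any policies, and let the filter have finite skew $\Lambda$. If $L(s)\le L(p)+\varepsilon$ with $\varepsilon\ge0$, then*
$$\max\big\{J(p)-J(s),\ \mathrm{TV}(p,s)^2\big\}\ \le\ 600\,\Lambda^2G+75\,\Lambda\varepsilon .$$

The bound does not depend on the response length or the vocabulary size. If the student's class contains the teacher, as it does for the RL-tuned dataset of [1], any minimizer of $L$ satisfies the hypothesis with $\varepsilon=0$.

The theorem also covers wrong-only data. Treating a whole response as one token gives $\Lambda=1/\min_x(1-J_x(p))$, and guidance then reweights whole responses.

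Some dependence on the filter is necessary. Take one prompt with two answers, teacher error $1/(R+1)$, and $\alpha_-=R\alpha_+$. The best-fitting student has accuracy $1/2$, while $G\le1/(R+1)$. It therefore loses at least $(R-1)G/2$.

To interpret $G$, consider classes $\Pi_1,\Pi_2,\dots$ such that $p_a\in\Pi_{k+1}$ whenever $p,s\in\Pi_k$ and $a\in[-1,1]$ is constant. An example is the class of computation graphs with at most $3^kS_0$ arithmetic, exponential and logarithm gates, where $S_0$ is a large multiple of the vocabulary size. Let $J_k^*=\sup_{p\in\Pi_k}J(p)$.

**Corollary 3.2 (Harm Is Bounded by the Gain from Scaling).** *Let $p\in\Pi_k$ satisfy $J(p)\ge J_k^*-\delta$. Let $s\in\Pi_k$ satisfy $L(s)\le L(p)$ under a pooled filter of finite skew $\Lambda$. Then*
$$J(p)-J(s)\le600\,\Lambda^2\,(J_{k+1}^*-J_k^*+\delta).$$

The increments $J_{k+1}^*-J_k^*$ sum to at most one. Hence, for reward-maximizing teachers, filters of skew at most $\Lambda$ can cost more than $\epsilon$ in accuracy at only $O(\Lambda^2/\epsilon)$ values of $k$.

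> **Observation 1:** A student that fits mostly wrong rollouts either nearly matches its teacher or supplies an explicit way to improve that teacher.

### 3.2 Prompt Matching Costs at Most a Logarithmic Factor

The prompt-matched filter uses only correct rollouts, but it gives more weight to those from hard prompts.

**Proposition 3.3 (Price of Prompt Matching).** *Under the prompt-matched filter with $M$ attempts, every policy with $L(s)\le L(p)$ satisfies*
$$1-J(s)\le(1+\log M)\,(1-J(p)).$$

The case $M=1$ is the classical monotonicity of expectation-maximization [7]. Proposition 4.4 shows that no factor independent of $M$ is possible, even for a converged RL teacher.

## 4 A Case Study of Linear Softmax Policies

Section 3 concerns the training prompts and does not say when RL removes the headroom. We now analyze training dynamics and OOD behavior.

**Model architecture.** For a base policy $\pi_0$ and features $f(u,v)\in\mathbb R^d$, let
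$$\pi_\theta(v\mid u)\propto\pi_0(v\mid u)\exp\langle\theta,f(u,v)\rangle,\qquad \|f(u,v)-f(u,v')\|\le1 .$$
Up to rescaling, this includes last-layer fine-tuning and transformers whose logits are linearized at the base model. We write $J(\theta)$ and $L(\phi)$ for $J(\pi_\theta)$ and $L(\pi_\phi)$.

**Training recipes.** Both methods start from zero. Population RL iterates
$$\theta_{i+1}=\theta_i+\eta\,\mathbb E_x\big[\lambda(J_x(\theta_i))\,\nabla J_x(\theta_i)\big]$$
for a continuous function $\lambda>0$. The choice $\lambda\equiv1$ is the recipe analyzed in [1]. The expected GRPO update, without clipping, KL penalty or length normalization, also has this form [9]. Population SFT is gradient descent on $L$ with step size $1/H$.

**Theorem 4.1 (Recovery from Wrong Rollouts).**

- *(Exact recovery.) Suppose population RL converges to $\theta^*$. Filter the rollouts of $\pi_{\theta^*}$ so that, for every $x$, $w_+(x)+w_-(x)>0$ and $\kappa(x)=c\,\lambda(J_x(\theta^*))$, where $c$ is any real constant. Then population SFT converges to $\theta^*$. In particular, this holds for $w_+=0$ and $w_-(x)\propto\lambda(J_x(\theta^*))$.*
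- *(The source matters.) Under a pooled filter with $\alpha_+\ne\alpha_-$, the weights $\theta$ of a teacher minimize the resulting SFT loss if and only if $\nabla J(\theta)=0$.*
- *(Divergent runs.) Let $\lambda\equiv1$ and $\eta\le1/H$, with no convergence assumption. Fix a two-sided pooled filter, and let $L_i$ be its loss for the teacher $\theta_i$. If $L_i(\phi_i)\le L_i(\theta_i)+o(1)$, then $\mathrm{KL}(\pi_{\theta_i}\|\pi_{\phi_i})\to0$.*

The first statement recovers the weights. The student therefore agrees with RL on **every** OOD prompt, without any assumption relating test prompts to training prompts. For $\lambda\equiv1$, it applies to every pooled filter, from all correct to all wrong.

**Example 4.2 (No Correct Steps Are Needed).** A prompt has three one-token answers: too small, correct, and too large. Their features are $-\frac12,0,\frac12$, and their base probabilities are proportional to $\delta e^{B/2},1,\delta e^{-B/2}$. Then
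$$J(\theta)=\frac{1}{1+2\delta\cosh((\theta-B)/2)} .$$
For large $B$, the base accuracy is nearly zero. RL with $\lambda\equiv1$ and $\eta\le1$ converges to $B$, where the two errors are equally likely. SFT on these errors matches their mean feature, zero, which forces $\phi=B$. The student reaches accuracy $1/(1+2\delta)$ without ever seeing the correct answer.

Two restrictions in Theorem 4.1 are necessary. First, wrong-only recovery can fail when RL diverges: with two answers and distinct features, RL drives the accuracy to one and wrong-only SFT drives it to zero. Second, stationarity is insufficient in nonlinear models. If the success probability is $\sigma(b-\theta^2)$, with $\sigma$ the logistic function, then $\theta=0$ is optimal but the student can fit any lower accuracy. This is why Theorem 3.1 measures headroom outside the model class.

> **Observation 2:** Once RL has converged, a filter aligned with its objective changes how much SFT weights each context, but it does not change the model that SFT reaches.

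**Matched rollout budgets.** We next use sampled updates. For $N$ steps, with $N$ even, RL draws one on-policy rollout and sets
$$\theta_{i+1}=\theta_i+\eta\,r\,\nabla\log\pi_{\theta_i}(y\mid x).$$
The student of checkpoint $n$ receives $n$ independent filtered rollouts of $\pi_{\theta_n}$. It makes one pass of stochastic gradient descent with the same step size $\eta$, and outputs the average $\bar\phi_n$ of its iterates $\phi_0,\dots,\phi_{n-1}$. Define
$$K_n=\mathbb E\,\mathrm{KL}(\pi_{\theta_n}\|\pi_{\bar\phi_n}),\qquad \bar J_n=\mathbb E J(\theta_n),\qquad \nu=\eta^2H^2N+\eta H^2(1+\log N).$$
The noise term $\nu$ vanishes as $\eta\to0$ at any fixed training time $\eta N$.

**Theorem 4.3 (Recovery with a Matched Budget).** *There is an absolute constant $C$ such that the first two statements below hold for every model, every verifier, and every two-sided pooled filter of ratio $R$.*

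- *(Recovery on a plateau.) For every $n_0\le N/2$,*
$$\frac2N\sum_{N/2\le n<N}K_n\le CR^3\Big(\bar J_N-\bar J_{n_0}+\frac{n_0}{N}+\nu\Big).$$
- *(Few exceptional budgets.) We have*
$$\sum_{n=1}^{N-1}\frac{K_n}{n}\le CR^3\big(\bar J_N-\bar J_0+\nu\big).$$
- *(Matching is the right scale.) Suppose the student instead receives $\lceil\rho n\rceil$ rollouts, where $\rho\le1/4$ or $\rho\ge8$. Then the constant in the second bound must be $\Omega(\rho+1/\rho)$, already for $d=H=1$ and $R=2$.*

When $\nu\le1$, the average of $K_n$ exceeds $\epsilon$ on only $O(R^3/\epsilon)$ of the intervals $[2^k,2^{k+1})\subseteq[1,N)$, however long the run is. A much smaller SFT budget may not reach the teacher. A much larger one gives the student time to learn the bias of the filter.

Finally, we compare the two extreme datasets.

**Proposition 4.4 (All Wrong Can Beat All Correct).** *For every $\delta\in(0,1/8)$, there is a task with two prompts and $d=H=1$ on which:*

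- *the base accuracy is at most $\delta$;*
- *population RL, with $\lambda\equiv1$ and $\eta\le1$, converges to a model of accuracy at least $1-4\delta$;*
- *wrong-only SFT recovers this model exactly;*
- *for all large $M$, prompt-matched SFT from this model converges to accuracy at most $2\delta$.*

> **Observation 3:** For an RL-tuned source, how a dataset weights the prompts can matter more than whether its answers are correct.

## 5 Conclusion

Wrong rollouts can reproduce an RL model because RL exhausts the directions in which selecting by correctness could move a student. We proved this exactly for linear softmax policies, and proved an architecture-free counterpart in terms of headroom.

Our OOD guarantee is limited to convergent linear softmax runs. The other bounds concern the training prompts, and we do not know whether their powers of $\Lambda$ and $R$ are optimal. We ran no experiments, so how much of the effect in [1] comes from this mechanism remains open.

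## A Related Works

**Learning from wrong rollouts** has substantial empirical support. Students trained only on incorrect traces often approach, and sometimes exceed, students trained on correct ones [2–5]. These works attribute the effect to valid intermediate steps, diverse errors, closeness to the student, or reasoning style. Sheng et al. [6] recover RL performance by maximum likelihood on *unfiltered* rollouts, where the population optimum is the teacher by construction. Our data law differs from the teacher's, and in Example 4.2 the two are almost mutually singular.

**Filtered SFT as RL** goes back to Dayan and Hinton [7] and is applied to language models in [8]. In that view, fitting correct rollouts is an expectation-maximization step whose fixed points are stationary for the reward. We reverse the direction of selection, recover the weights from the base model, and treat divergent and finite runs. Lemma D.1 is analogous to Price's covariance identity [14], and to the principle in genetics that a trait with no additive variance does not respond to selection. The harmonic potential in the proof of Proposition 3.3 appears as an RL objective in [9, 10].

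**Improving a model with a worse one** underlies contrastive decoding [11] and negative extrapolation from self-training [12]. The argument that a distinguisher yields a better generator appears for likelihood training in [13]. Theorem 3.1 relates such an improvement quantitatively to the accuracy lost through filtering. Its proof uses the standard device of passing to the midpoint of two densities [15].

## B Notations and Outline of Proofs

**Notations.** In Appendix C, $\mathbb E$ and $\mathbb P$ refer to the unfiltered teacher. We use the following quantities.

| Notation | Description |
|---|---|
| $\xi_h=s(y_h\mid u_h)/p(y_h\mid u_h)-1$ | Relative change in token probability |
| $\ell_h=\log(1+\xi_h/2)\ge-\log2$ | Log-ratio of the midpoint $(p+s)/2$ to $p$ |
| $\psi_h=e^{\ell_h}-1-\ell_h\ge0$ | Its second-order part |
| $k_h=\mathbb E[\psi_h\mid u_h]=-\mathbb E[\ell_h\mid u_h]$ | Token KL divergence from $p$ to the midpoint |
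| $D=\mathbb E\sum_hk_h$ | Total divergence |
| $Z=\sum_h(\ell_h+k_h)$ | Sum of martingale differences |
| $\gamma(x)=\mathbb E[rZ\mid x]$ | Slope of the reward under guidance |

**Roadmap.** Lemma C.1 turns a large slope into headroom, and Lemma C.2 controls the student through the slope and $D$. A good fit to filtered data forces the slope to be large relative to $D$, which gives Theorem 3.1. Appendix D derives Section 4 from an exact decomposition of the SFT loss.

## C Proofs for Arbitrary Architectures

Write $e^z-1-z=z^2\chi(z)$, where $\chi(z)=\int_0^1(1-t)e^{tz}\,dt$ is increasing. Direct evaluation gives $\chi(-\log2)>0.4$ and $\chi(\log2)<0.8$. Hence, for $z\ge-\log2$ and $|a|\le1$,
$$z^2\le2.5\,(e^z-1-z),\qquad e^{az}-1-az\le a^2z^2\chi(|z|)\le2a^2(e^z-1-z).\tag{1}$$

**Lemma C.1 (Gain from Guidance).** $J(p_a)-J(p)\ge\mathbb E[a(x)\gamma(x)]-2\|a\|_\infty^2D$.

*Proof.* Since $p_a\propto p\,e^{a\ell_h}$ at each context,
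$$\log\frac{p_a(y_h\mid u_h)}{p(y_h\mid u_h)}=a(\ell_h+k_h)-\big(\log\mathbb E[e^{a\ell_h}\mid u_h]+ak_h\big).$$
The last bracket is at most $\mathbb E[e^{a\ell_h}-1-a\ell_h\mid u_h]$, which is at most $2a^2k_h$ by (1). For whole responses, this gives $\log(p_a/p)\ge aZ-2a^2\sum_hk_h$. The claim follows from
$$J(p_a)-J(p)=\mathbb E[r(p_a/p-1)]\ge\mathbb E[r\log(p_a/p)].\qquad\square$$

**Lemma C.2 (Linearizing the Student).** *We have $\mathbb EZ^2\le2.5D$. For every function $F(x,y)\in[0,1]$,*
$$\mathbb E_sF\ge\mathbb EF+2\,\mathbb E[FZ]-50D .$$

*Proof.* Orthogonality of martingale differences and (1) give $\mathbb EZ^2\le\sum_h\mathbb E\ell_h^2\le2.5D$.

Let $\mathcal E$ be the event that $\xi_h<-1/2$ for some $h$. On $\mathcal E$, we have $\sum_h\psi_h\ge\log(4/3)-1/4>1/27$. Thus $\mathbb P(\mathcal E)\le27D$.

For $\xi_h\ge-1/2$, we have $\log(1+\xi_h)\ge2\ell_h-4\psi_h$. Indeed, the difference vanishes at $\xi_h=0$ and has derivative
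$$\frac{\xi_h(1+2\xi_h)}{(1+\xi_h)(2+\xi_h)} .$$
Therefore, outside $\mathcal E$,
$$\frac{s(y\mid x)}{p(y\mid x)}\ge1+\sum_h\log(1+\xi_h)\ge1+2Z-\sum_h(2k_h+4\psi_h).$$
Multiplying by $F\mathbf 1_{\mathcal E^c}$, taking expectations, and applying Cauchy–Schwarz gives
$$\mathbb E_sF\ge\mathbb EF+2\mathbb E[FZ]-\mathbb P(\mathcal E)-2\sqrt{\mathbb P(\mathcal E)\,\mathbb EZ^2}-6D .$$
The subtracted terms total at most $(27+2\sqrt{67.5}+6)D\le50D$. $\square$

**Proof of Theorem 3.1.** Let $\bar\kappa=\max\{1,\max_x|\kappa(x)|\}$, so that $w(u)\ge\bar\kappa/\Lambda$. Concavity of the logarithm gives $\ell_h\ge\frac12\log(1+\xi_h)$. Using the hypothesis on $L(s)$ and $\mathbb E[Z\mid x]=0$, we obtain
$$-\frac\varepsilon2\le\mathbb E\Big[w\sum_h\ell_h\Big]=\mathbb E[\kappa\gamma]-\mathbb E\sum_hw(u_h)k_h\le\mathbb E[\kappa\gamma]-\frac{\bar\kappa D}{\Lambda}.$$
Lemma C.1 with $a=\kappa/(4\Lambda\bar\kappa)$ now yields
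$$G\ge\frac{D}{4\Lambda^2}-\frac{\varepsilon}{8\Lambda}-\frac{D}{8\Lambda^2},\qquad\text{so}\qquad D\le8\Lambda^2G+\Lambda\varepsilon.\tag{2}$$

Lemma C.1 with $a=-1$ gives $\mathbb E\gamma\ge-G-2D$. Lemma C.2 with $F=r$ then gives
$$J(p)-J(s)\le2G+54D.$$

Since $\mathbb EZ=0$, every $F\in[0,1]$ satisfies $2\mathbb E[FZ]\ge-\mathbb E|Z|$. Lemma C.2 therefore gives $\mathrm{TV}\le\sqrt{2.5D}+50D$. As $\mathrm{TV}\le1$, it follows that
$$\mathrm{TV}^2\le(\sqrt{2.5}+\sqrt{50})^2D\le75D.$$
Substituting (2) proves both bounds. $\square$

**Proof of Corollary 3.2.** Every guided policy with constant $a$ lies in $\Pi_{k+1}$. Hence $G\le J_{k+1}^*-J_k^*+\delta$, and Theorem 3.1 applies. $\square$

**Proof of Proposition 3.3.** Prompts with no correct response have error one under both policies. Any other prompt contributes a rollout with probability $A_x=1-(1-J_x(p))^M$. By Jensen's inequality,
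$$\mathbb E[\log(s/p)\mid x,r=1]\le\log\frac{J_x(s)}{J_x(p)}.$$
Thus $L(s)\le L(p)$ implies that $A_x\log(J_x(s)/J_x(p))$ has nonnegative mean over these prompts.

Let $\Psi(z)=\sum_{k=1}^M(1-z)^k/k$. The function $z\Psi'(z)=(1-z)^M-1$ is decreasing, so $\Psi$ is concave in $\log z$. Therefore
$$\Psi(J_x(s))\le\Psi(J_x(p))-A_x\log\frac{J_x(s)}{J_x(p)} .$$
Averaging gives $\mathbb E_x\Psi(J_x(s))\le\mathbb E_x\Psi(J_x(p))$. The result follows from $1-z\le\Psi(z)\le(1+\log M)(1-z)$. $\square$

## D Proofs for Linear Softmax Policies

### D.1 Gradient Computations

The token score is
$$\nabla\log\pi_\theta(v\mid u)=f(u,v)-\sum_{v'}\pi_\theta(v'\mid u)f(u,v').$$
It has norm at most one and conditional mean zero. Hence the score of a response has norm at most $H$ and on-policy second moment at most $H$.

Also, $0\preceq-\nabla^2\log\pi_\theta(y\mid x)\preceq HI$, so $L$ is convex and $H$-smooth. The Hessian
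$$\nabla^2J=\mathbb E[r\,\nabla\log\pi\,\nabla\log\pi^\top]-\mathbb E[-r\,\nabla^2\log\pi]$$
is a difference of two matrices between $0$ and $HI$. Thus $J$ is also $H$-smooth.

**Lemma D.1 (Loss Decomposition).** *For the teacher $\pi_\theta$ and any filter, normalized or not,*
$$L(\phi)-L(\theta)=\mathbb E_{\pi_\theta}\sum_hw(u_h)\,\mathrm{KL}\big(\pi_\theta(\cdot\mid u_h)\,\|\,\pi_\phi(\cdot\mid u_h)\big)-\big\langle\mathbb E_x[\kappa(x)\nabla J_x(\theta)],\,\phi-\theta\big\rangle .$$
*The identity also holds when the vocabulary depends on the context.*

*Proof.* At every context,
$$\log\frac{\pi_\phi(v\mid u)}{\pi_\theta(v\mid u)}=\langle\phi-\theta,\nabla\log\pi_\theta(v\mid u)\rangle-\mathrm{KL}\big(\pi_\theta(\cdot\mid u)\|\pi_\phi(\cdot\mid u)\big).$$
Indeed, both sides equal $\langle\phi-\theta,f(u,v)\rangle$ up to a constant, and they have the same mean under $\pi_\theta(\cdot\mid u)$. Sum over tokens, multiply by $-w$, and take expectations. Finally, use $\mathbb E[w\nabla\log\pi_\theta(y\mid x)\mid x]=\kappa(x)\nabla J_x(\theta)$. $\square$

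### D.2 Proof of Theorem 4.1

*Exact recovery.* Convergence of RL implies $\mathbb E_x[\lambda(J_x(\theta^*))\nabla J_x(\theta^*)]=0$. The linear term in Lemma D.1 therefore vanishes. Define
$$S=\operatorname{span}\{f(u,v)-f(u,v'):w(u)>0\}.$$
By the lemma, the minimizers of $L$ form the set $\theta^*+S^\perp$.

We claim that $\theta^*\in S$. Consider the policy gradient
$$\nabla J_x=\sum_h\mathbb E[r\,\nabla\log\pi_\theta(y_h\mid u_h)\mid x].$$
A context whose completions all have the same reward contributes zero. Every other context has both a correct and a wrong completion, and each has positive probability under $\pi_{\theta^*}$. Since $w_++w_->0$, such a context has $w(u)>0$. All RL updates thus lie in $S$, which proves the claim.

Every gradient of $L$ also lies in $S$. Gradient descent with step $1/H$ on a convex $H$-smooth function that attains its minimum converges to a minimizer. The only minimizer in $S$ is $\theta^*$.

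*The source matters.* For a pooled filter, $\nabla L(\theta)=-\kappa\nabla J(\theta)$. The claim follows because $\kappa\ne0$ and $L$ is convex.

*Divergent runs.* Smoothness gives $J(\theta_{i+1})-J(\theta_i)\ge\frac\eta2\|\nabla J(\theta_i)\|^2$, so $\nabla J(\theta_i)\to0$. We first show that, for each $F\in\{r,1-r\}$,
$$\limsup_i\ \sup_\phi\ \mathbb E_{\pi_{\theta_i}}\big[F\log(\pi_\phi/\pi_{\theta_i})\big]\le0.\tag{3}$$

By compactness, it suffices to treat a subsequence along which every next-token law $\pi_{\theta_i}(\cdot\mid u)$ converges to some $p(\cdot\mid u)$, which may have zeros. Let $\bar\pi_\phi$ be the linear softmax model with the vocabulary at $u$ restricted to the support of $p(\cdot\mid u)$.

For $v,v'$ in that support, the numbers $\langle\theta_i,f(u,v)-f(u,v')\rangle$ converge. A linear map between finite-dimensional spaces has closed range, so one vector $\bar\theta$ attains all these limits. Hence $p=\bar\pi_{\bar\theta}$. The policy gradient is a polynomial in the next-token probabilities, so $\bar\theta$ is stationary for the reward in the restricted model.

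Lemma D.1 with weight $F$ now gives $\mathbb E_p[F\log\bar\pi_\phi]\le\mathbb E_p[F\log p]$ for all $\phi$. Moreover, $\pi_\phi\le\bar\pi_\phi$ on the support of $p$, and $\pi_{\theta_i}\ge c_ip$ for some $c_i\to1$. Since $\log\pi_\phi\le0$,
$$\sup_\phi\mathbb E_{\pi_{\theta_i}}[F\log\pi_\phi]\le c_i\,\mathbb E_p[F\log p].$$
Continuity of $z\log z$ gives $\mathbb E_{\pi_{\theta_i}}[F\log\pi_{\theta_i}]\to\mathbb E_p[F\log p]$. This proves (3).

A pooled filter has $w=\min w_\pm+|\kappa|F$ for one choice of $F$. Thus (3) implies
$$L_i(\phi_i)-L_i(\theta_i)\ge R^{-1}\,\mathrm{KL}(\pi_{\theta_i}\|\pi_{\phi_i})-o(1),$$
which completes the proof. $\square$

### D.3 Proof of Theorem 4.3

**Lemma D.2 (One Pass of SFT).** *Fix a teacher $\theta$ and a two-sided pooled filter of ratio $R$. After $n$ SFT steps, with $t=\eta n$,*
$$\mathbb E\,\mathrm{KL}(\pi_\theta\|\pi_{\bar\phi_n})\le R\Big(\frac{\|\theta\|^2}{t}+\eta H^2+3R^2t\,\|\nabla J(\theta)\|^2\Big).$$

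*Proof.* Let $\beta=R\|\nabla J(\theta)\|$ and $\Delta_j^2=\mathbb E\|\phi_j-\theta\|^2$. Convexity of $L$ and Lemma D.1 give
$$
\begin{aligned}
\Delta_{j+1}^2&\le\Delta_j^2-2\eta\,\mathbb E[L(\phi_j)-L(\theta)]+\eta^2H^2\\
&\le\Delta_j^2-\frac{2\eta}{R}\,\mathbb E\,\mathrm{KL}(\pi_\theta\|\pi_{\phi_j})+2\eta\beta\Delta_j+\eta^2H^2 .
\end{aligned}
$$
Put $A=\|\theta\|^2+\eta tH^2$ and $\Delta=\max_{j\le n}\Delta_j$. Summing gives $\Delta^2\le A+2t\beta\Delta$, so $\Delta\le\sqrt A+2t\beta$. Summing again and keeping the KL terms gives
$$\frac{2t}{R}\cdot\frac1n\sum_{j<n}\mathbb E\,\mathrm{KL}(\pi_\theta\|\pi_{\phi_j})\le A+2t\beta\Delta\le2A+5t^2\beta^2 .$$
Convexity of the divergence in $\phi$ finishes the proof. $\square$

We now bound the teacher's terms. Define $\Gamma_{a,b}=\eta\sum_{a\le i<b}\mathbb E\|\nabla J(\theta_i)\|^2$. Smoothness and the second-moment bound on the score give
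$$\Gamma_{a,b}\le\bar J_b-\bar J_a+\nu/2\qquad(0\le a\le b\le N).\tag{4}$$
Also,
$$\theta_n=\eta\sum_{i<n}\nabla J(\theta_i)+W_n,$$
where $W_n$ is a martingale with $\mathbb E\|W_n\|^2\le\eta^2nH$.

*Recovery on a plateau.* Split the sum at $n_0$ and apply Cauchy–Schwarz. For $N/2\le n<N$,
$$\frac{\mathbb E\|\theta_n\|^2}{\eta n}\le3\Big(\frac{2n_0}{N}\Gamma_{0,n_0}+\Gamma_{n_0,N}+\eta H\Big).$$
The average of $\eta n\,\mathbb E\|\nabla J(\theta_n)\|^2$ over these $n$ is at most $2\Gamma_{n_0,N}$. Lemma D.2, inequality (4), and $\Gamma_{0,n_0}\le1+\nu/2$ give the first bound.

*Few exceptional budgets.* Hardy's inequality [16] states that, for nonnegative $g_i$,
$$\sum_{n\ge1}\frac1{n^2}\Big(\sum_{0\le i<n}g_i\Big)^2\le4\sum_{i\ge0}g_i^2.$$
Applying it pathwise to the gradient norms gives
$$\sum_{n=1}^{N-1}\frac{\mathbb E\|\theta_n\|^2}{\eta n^2}\le8\Gamma_{0,N}+2\eta H(1+\log N).$$
Lemma D.2 then yields $\sum_{n<N}K_n/n\le R\big((8+3R^2)\Gamma_{0,N}+3\nu\big)$. Now apply (4).

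*Matching is the right scale.* Take one prompt with tokens $(b,r)\in\{0,1\}^2$, feature $b$, and reward $r$. Under the base policy, let $b$ be uniform and
$$\mathbb P(r=1\mid b)=\tfrac12+g(2b-1),\qquad g=\min\{\rho,\tfrac14\}.$$
Set $\alpha_-=2\alpha_+$. Let $\eta\to0$ with $\eta N\to1/\rho$, so that $\nu\to0$.

Both recursions have bounded gradients and Lipschitz drifts. By Grönwall's inequality, they converge in $L^2$ to their mean differential equations on bounded time intervals. The teacher solves $\dot\theta=2g\sigma'(\theta)$. The student of time $t$ runs for time $\rho t$ along
$$\dot\phi=z-\big(\sigma(\phi)-\tfrac12\big),\qquad z=\sigma(\theta_t)-\tfrac12+2\kappa g\sigma'(\theta_t),$$
where $\kappa=-1/(2-J(\theta_t))\le-2/3$.

Suppose $\rho t\in[\frac12,1]$. Since $\sigma'\le1/4$, the velocity $\dot\phi$ stays between $\frac34z$ and $z$. The time average is therefore $\bar\phi=cz$ with $c\in[\frac3{16},\frac12]$.

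- If $\rho\le1/4$, then $\theta_t\in[0.2,0.5]$ and $z\le\theta_t/4$. The total RL reward gain is at most $\rho/4$.
- If $\rho\ge8$, then $\theta_t\in[0,1/64]$ and $z\le-0.07$. The total RL reward gain is at most $1/(64\rho)$.

In both cases $\theta_t-\bar\phi\ge0.01$, and both parameters lie in $[-1,1]$. Their KL divergence is thus at least a positive absolute constant. So is the lower limit of $\sum_{N/2\le n<N}K_n/n$. Dividing by the reward gain proves the claim. $\square$

### D.4 Proof of Proposition 4.4

The first prompt has probability $1-\delta$. It is the prompt of Example 4.2 with features $-\delta/2,0,\delta/2$, and with base probabilities chosen so that
$$J_1(\theta)=\frac1{1+2\delta\cosh(\delta(\theta-B)/2)} .$$
The second prompt has probability $\delta$. Its single correct answer has feature one and its wrong answers have feature zero, with $J_2(\theta)=\sigma(\theta-B')$.

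Choose $B>0$ so that $J_1(0)\le\delta$. Since $J_1'(B+1)<0$, we can then choose $B'\ge2B+1$ large enough that $J_2(0)\le\delta$ and $J'(B+1)<0$.

We have $J'>0$ on $[0,B]$, so the first positive zero $\theta^*$ of $J'$ lies in $(B,B+1)$. The map $\theta\mapsto\theta+\eta J'(\theta)$ is nondecreasing because $|J''|\le1$. Hence the RL iterates increase to $\theta^*$, and
$$J(\theta^*)\ge\frac{1-\delta}{1+2\delta\cosh(\delta/2)}\ge1-4\delta .$$
Wrong-only SFT recovers $\theta^*$ by Theorem 4.1.

Now let $A_j=1-(1-J_j(\theta^*))^M$, and take $M$ large enough that $A_2\ge3/4$. Prompt-matched SFT maximizes the concave function
$$(1-\delta)A_1\log J_1(\phi)+\delta A_2\log J_2(\phi),$$
which tends to $-\infty$ as $|\phi|\to\infty$. Since $|(\log J_1)'|\le\delta/2$, its derivative for $\phi\le B'-1$ is at least
$$-\frac\delta2+\frac34\,\delta\,\sigma(1)>0.$$
The maximizer therefore exceeds $2B$. There, $J_1(\phi)\le J_1(2B)=J_1(0)\le\delta$, so the student's accuracy is at most $2\delta$. $\square$
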